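\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont,hyperref}
\biboptions{authoryear}
\journal{}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of asymptotic normality for smoothed
Grenander-type estimators under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lopuha\"a and Musta showed that the kernel smoothed Grenander-type estimator
of a monotone hazard rate, computed from right censored data, is
asymptotically normal at rate $n^{2/5}$. We give a short proof whose only
probabilistic tools are Doob's inequality for finite martingales and the
Lindeberg central limit theorem. The effect of isotonization is bounded by
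placing a straight line under the Nelson-Aalen estimator. This replaces the
Kiefer-Wolfowitz type theorem used in the original proof, together with the
strong approximation behind it. Smoothness is needed only near the point of
estimation, and the same argument applies to a monotone density.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An increasing hazard rate can be estimated from right censored data by the
slope of the greatest convex minorant $\tilde\Lambda_n$ of the Nelson-Aalen
estimator $\Lambda_n$. This Grenander-type estimator is a step function with
rate of convergence $n^{1/3}$ (see \citet{HW95}). When the hazard has two
derivatives, smoothing the estimator with a kernel raises the rate to
$n^{2/5}$ and makes the limit Gaussian. For uncensored data this is due to
\citet{GJ13}. For censored data it was conjectured by \citet{Nane}, and it is
the main result (Theorem~3.2) of \citet{LM17}.

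The difficulty is to show that the minorant can be ignored after smoothing,
and two methods have been used for this. \citet{LM17} invoke the uniform bound
on $\Lambda_n-\tilde\Lambda_n$ of \citet{DL14}, which extends a theorem of
\citet{KW76}. That bound rests on a strong approximation by Brownian motion,
exponential tail inequalities and a localization of the minorant. The Gaussian
limit is then obtained from a functional central limit theorem under
bracketing conditions. The second method, from Section~11.6 of \citet{GJ14},
was carried out for the Cox model by \citet{LM18a}. It avoids the strong
approximation, but it needs tail bounds for the inverse process, $L_2$-bounds
for the Grenander-type estimator, and a piecewise constant modification of the
kernel adapted to the jumps of that estimator.

The proof given here uses none of these. Since the kernel averages
$\Lambda_n(t)-\tilde\Lambda_n(t)$ over $t$, it is enough to bound the mean of
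this difference at each fixed $t$. For fixed $t$, any line under $\Lambda_n$
gives a lower bound for $\tilde\Lambda_n(t)$. We take a line whose slope is
the true hazard at $t$, and find its height by minimizing a quadratic.

Several ingredients come from earlier work. The comparison with the ordinary
kernel estimator through integration by parts is that of \citet{GJ13} and
\citet{LM17}. Normality of the ordinary kernel estimator is classical (see for
instance \citet{RH83}), and our Lindeberg computation is the one in
\citet{LM18a}. Shifting a convex function down until it becomes a minorant is
the idea of the lemma of \citet{Marshall70}. Balancing increments against a
parabola is familiar from Lemma~4.1 of \citet{KP90}. Closest to our argument
is Lemma~2 of \citet{Durot07}, which does this for the inverse process, using
Doob's inequality on dyadic blocks. The order $n^{-2/3}$ that we obtain for
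the distance to the minorant is also known (see \citet{Wang94}), and
\citet{KL08} and \citet{LM18b} derive its moments through Brownian
approximations. Our contribution is the direct route to this bound, and hence
to the limit theorem.

Section~\ref{sec:model} contains the notation and a maximal inequality. The
main theorem is proved in Section~\ref{sec:hazard} and transferred to monotone
densities in Section~\ref{sec:dens}. Section~\ref{sec:discussion} comments on
the scope of the method.

\section{The random censorship model}
\label{sec:model}

Let the survival time $X$ and the censoring time $C$ be independent and
nonnegative, with absolutely continuous distribution functions $F$ and $G$. We
observe $n$ independent copies $(T_i,\Delta_i)$ of
$(T,\Delta)=(X\wedge C,\one_{\{X\le C\}})$. Write $\p$ for their law, $\p_n$
for their empirical measure, $T_{(1)}<\dots<T_{(n)}$ for the ordered follow-up
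times, and $H$ for the distribution function of $T$. As in \citet{LM17}, the
right end points of the supports satisfy $\tau_H=\tau_G<\tau_F\le\infty$. With
$f$ the density of $X$, the hazard is $\lambda=f/(1-F)$ and the cumulative
hazard is $\Lambda(t)=\int_0^t\lambda(u)\dd u$. Both $\tau_H$ and
$\Lambda(\tau_H)$ are finite.

For $u\ge0$ and Borel sets $J$, put
\begin{align*}
\Phi(u)&=\p(T\ge u)=1-H(u), & H^{uc}(J)&=\p(T\in J,\Delta=1),\\
\Phi_n(u)&=\p_n(T\ge u), & H_n^{uc}(J)&=\p_n(T\in J,\Delta=1).
\end{align*}
The measure $H^{uc}$ has density $f(1-G)=\lambda\Phi$. Thus $\Lambda$ and its
Nelson-Aalen estimator are
\begin{equation}
\label{eq:repr}
\Lambda(t)=\int_{[0,t]}\frac{\mathrm{d}H^{uc}}{\Phi},
\qquad
\Lambda_n(t)=\int_{[0,t]}\frac{\mathrm{d}H_n^{uc}}{\Phi_n}.
\end{equation}
Let $\tilde\Lambda_n$ be the greatest convex minorant of $\Lambda_n$, either
on $[0,\tau_H]$ or on $[0,T_{(n)}]$; the proof covers both conventions. Its
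left derivative is the Grenander-type estimator $\tilde\lambda_n$, which we
set to zero where it is undefined.

We need one maximal inequality. It expresses the classical fact that the ratio
of an empirical distribution function to the true one is a reverse martingale
(see for instance \citet{SW86}).

\begin{lemma}
\label{le:ratio}
Let $\mathcal B$ be a countable family of measurable sets, totally ordered by
inclusion, such that $\p(B)\ge p>0$ for all $B\in\mathcal B$. Then
\[
\E\sup_{B\in\mathcal B}\left(\frac{\p_n(B)}{\p(B)}-1\right)^2\le\frac{4}{np}.
\]
\end{lemma}

\begin{proof}
By monotone convergence it suffices to consider finitely many sets
$B_1\supset\dots\supset B_l$. Let $N_j=n\p_n(B_j)$. Given $N_1,\dots,N_j$, the
count $N_{j+1}$ is binomial with parameters $N_j$ and $\p(B_{j+1})/\p(B_j)$.
Hence $N_j/(n\p(B_j))-1$ is a martingale. Its last term has second moment at
most $1/(np)$, and Doob's $L_2$-inequality gives the result.
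\end{proof}

Below, the sets are indexed by an end point of an interval. The ratio is
continuous from one side in this end point, so that the supremum reduces to a
countable one. For example, let $M<\tau_H$. The sets $\{T\ge u\}$,
$u\in[0,M]$, give $\sup_{[0,M]}|\Phi_n/\Phi-1|=O_P(n^{-1/2})$, and therefore
\begin{equation}
\label{eq:rho}
\rho_n(M):=\sup_{u\in[0,M]}\left|\frac{\Phi(u)}{\Phi_n(u)}-1\right|
=O_P(n^{-1/2}).
\end{equation}

\section{Smoothed Grenander-type estimator of a monotone hazard}
\label{sec:hazard}

We assume that
\begin{equation}
\label{eq:kernel}
\text{$k$ is a symmetric probability density of bounded variation, zero outside $[-1,1]$.}
\end{equation}
This includes the kernels with a bounded derivative considered by
\citet{LM17}. For a bandwidth $b=b_n>0$, let $k_b(u)=b^{-1}k(u/b)$ and
\[
\tilde\lambda_n^{SG}(x)=\int_0^{\tau_H}k_b(x-u)\,\tilde\lambda_n(u)\dd u .
\]
The following lemma contains all that we need to know about the minorant.

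\begin{lemma}
\label{le:gap}
Let $x\in(0,\tau_H)$. Suppose that $\lambda$ is nondecreasing on $[0,\tau_H]$
and continuously differentiable near $x$, with $\lambda'(x)>0$. Then there are
$\delta>0$ and events $E_n$, with probability tending to one, such that
\[
\sup_{|t-x|\le\delta}
\E\left[\one_{E_n}\big|\Lambda_n(t)-\tilde\Lambda_n(t)\big|\right]=O(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a parabola under $\Lambda$.}
Since $\lambda\ge0$ and $\lambda'(x)>0$, we have $\lambda(x)>0$. Choose
$a,\delta>0$ such that $\lambda\ge a$ and $\lambda'\ge a$ on
$[x-2\delta,x+2\delta]\subset(0,\tau_H)$. Put $m=a\delta/(4\tau_H)$, and
choose $M\in(x+2\delta,\tau_H)$ with
$\Lambda(\tau_H)-\Lambda(M)\le m\delta^2$.

Fix $t$ with $|t-x|\le\delta$. By monotonicity,
\[
|\lambda(u)-\lambda(t)|\ge a\,(|u-t|\wedge\delta)\ge4m|u-t|,
\qquad u\in[0,\tau_H],
\]
and integration gives $\Lambda(s)-\Lambda(t)\ge\lambda(t)(s-t)+2m(s-t)^2$. For
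$s\in(M,\tau_H]$ we have $\Lambda(s)-\Lambda(M)\le m\delta^2\le m(s-t)^2$.
Hence
\begin{equation}
\label{eq:parabola}
\Lambda(s\wedge M)-\Lambda(t)\ge\lambda(t)(s-t)+m(s-t)^2,
\qquad s\in[0,\tau_H].
\end{equation}

\emph{Step 2: the increments of $\Lambda_n-\Lambda$.}
Let $\epsilon=n^{-1/3}$, with $n$ so large that $\epsilon\le\delta\wedge1$. By
\eqref{eq:rho}, the event $E_n=\{T_{(n)}\ge M,\ \rho_n(M)\le\epsilon\}$ has
probability tending to one. We construct a random variable $Z_t\ge0$, with
$\E Z_t^2=O(\epsilon^2)$ uniformly in $t$, such that on $E_n$,
\begin{equation}
\label{eq:increments}
\big|(\Lambda_n-\Lambda)(s)-(\Lambda_n-\Lambda)(t)\big|
\le Z_t\,(\epsilon+|s-t|),
\qquad s\in[0,M].
\end{equation}
Let $V_n=H_n^{uc}-H^{uc}$, and let $R_t$ be the supremum of
$|V_n(J)|/H^{uc}(J)$ over the two nested families
\[
J=(t-\epsilon,s],\quad s\in[t,M],
\qquad\text{and}\qquad
J=(s,t+\epsilon],\quad s\in[0,t].
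\]
Each of these intervals has $H^{uc}(J)\ge a\Phi(M)\epsilon$, so
Lemma~\ref{le:ratio} yields
\[
\E R_t^2\le\frac{8}{na\Phi(M)\epsilon}=\frac{8\epsilon^2}{a\Phi(M)}.
\]
Let $s\in[0,M]$ and $I=(s\wedge t,s\vee t]$. Any interval $(u,v]\subset I$ is
the difference of two members of one family, both of length at most
$\epsilon+|s-t|$. With $L=\sup_{[0,M]}\lambda\Phi$, it follows that
\[
\big|V_n((u,v])\big|\le2LR_t\,(\epsilon+|s-t|),
\]
and by taking limits the same bound holds for every subinterval of $I$. On
$E_n$, \eqref{eq:repr} gives
\[
\int_I\mathrm{d}(\Lambda_n-\Lambda)
=\int_I\frac{\mathrm{d}V_n}{\Phi_n}
+\int_I\left(\frac{\Phi}{\Phi_n}-1\right)\mathrm{d}\Lambda .
\]
The last term is at most $\epsilon\lambda(M)|s-t|$ in absolute value. Since
$\Phi_n$ is monotone, the sets $I\cap\{1/\Phi_n>y\}$ are intervals, and on
$E_n$ they are empty for $y\ge2/\Phi(M)$. Therefore
\[
\left|\int_I\frac{\mathrm{d}V_n}{\Phi_n}\right|
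=\left|\int_0^{2/\Phi(M)}V_n\big(I\cap\{1/\Phi_n>y\}\big)\dd y\right|
\le\frac{4LR_t}{\Phi(M)}\,(\epsilon+|s-t|).
\]
This proves \eqref{eq:increments} with
$Z_t=4LR_t/\Phi(M)+\epsilon\lambda(M)$.

\emph{Step 3: a line under $\Lambda_n$.}
On $E_n$, the monotonicity of $\Lambda_n$, together with \eqref{eq:parabola}
and \eqref{eq:increments}, shows that for every $s\in[0,\tau_H]$,
\[
\begin{split}
\Lambda_n(s)\ge\Lambda_n(s\wedge M)
&\ge\Lambda_n(t)+\lambda(t)(s-t)+m(s-t)^2-Z_t|s-t|-\epsilon Z_t\\
&\ge\Lambda_n(t)+\lambda(t)(s-t)-\frac{Z_t^2}{4m}-\epsilon Z_t .
\end{split}
\]
The last expression is affine in $s$, so it also lies below
$\tilde\Lambda_n$. At $s=t$ this says that
\[
0\le\Lambda_n(t)-\tilde\Lambda_n(t)\le\frac{Z_t^2}{4m}+\epsilon Z_t .
\]
The right hand side has expectation $O(\epsilon^2)=O(n^{-2/3})$, uniformly in
$t$.
\end{proof}

We can now prove the main result. The case $c>0$ contains Theorem~3.2 of
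\citet{LM17}.

\begin{theo}
\label{theo:hazard}
Let $x\in(0,\tau_H)$. Suppose that $\lambda$ is nondecreasing on $[0,\tau_H]$
and twice continuously differentiable near $x$, with $\lambda'(x)>0$. Let $k$
satisfy \eqref{eq:kernel}, and put
\[
\beta=\frac12\lambda''(x)\int y^2k(y)\dd y,
\qquad
v=\frac{\lambda(x)}{1-H(x)}\int k^2(y)\dd y .
\]
If $nb^3\to\infty$ and $bn^{1/5}\to c\in[0,\infty)$, then
\begin{equation}
\label{eq:clt}
\sqrt{nb}\,\big(\tilde\lambda_n^{SG}(x)-\lambda(x)\big)
\xrightarrow{d}N\big(c^{5/2}\beta,v\big).
\end{equation}
In particular, whenever $bn^{1/5}\to c\in(0,\infty)$,
\[
n^{2/5}\big(\tilde\lambda_n^{SG}(x)-\lambda(x)\big)
\xrightarrow{d}N(\mu,\sigma^2),
\qquad \mu=c^2\beta,\quad\sigma^2=v/c .
\]
If $\lambda''(x)\ne0$, the asymptotic mean squared error $\mu^2+\sigma^2$ is
minimized by
\[
c_{opt}(x)=\left(\frac{v}{4\beta^2}\right)^{1/5}
=\left\{\frac{\lambda(x)\int k^2(y)\dd y}
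{(1-H(x))\,\lambda''(x)^2\left(\int y^2k(y)\dd y\right)^2}\right\}^{1/5}.
\]
\end{theo}

\begin{proof}
Take $\delta$, $M$ and $E_n$ from the proof of Lemma~\ref{le:gap}, and let $n$
be so large that $b<\delta$. Changing $k$ at countably many points does not
affect the statement, so we may assume that $k$ is right continuous. Define
\[
\xi_{ni}=\frac{\Delta_i\,k_b(x-T_i)}{\Phi(T_i)},
\qquad
S_n=\frac1n\sum_{i=1}^n\xi_{ni}.
\]
By \eqref{eq:repr}, on $E_n$ we have
\begin{equation}
\label{eq:decomposition}
\tilde\lambda_n^{SG}(x)
=S_n+\frac1n\sum_{i=1}^n\xi_{ni}\left(\frac{\Phi(T_i)}{\Phi_n(T_i)}-1\right)
+\int k_b(x-u)\dd(\tilde\Lambda_n-\Lambda_n)(u).
\end{equation}

The first term is an average of i.i.d.\ variables. A Taylor expansion, the
symmetry of $k$ and the continuity of $\lambda/\Phi$ at $x$ give
\[
\E\xi_{n1}=\int k(y)\lambda(x-by)\dd y=\lambda(x)+\beta b^2+o(b^2),
\qquad
b\,\E\xi_{n1}^2=\int k^2(y)\frac{\lambda(x-by)}{\Phi(x-by)}\dd y\to v .
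\]
Thus the mean and the variance of $\sqrt{nb}\,(S_n-\lambda(x))$ tend to
$c^{5/2}\beta$ and $v$. The summands $\sqrt{b/n}\,\xi_{ni}$ are bounded by
$\|k\|_\infty/(\Phi(M)\sqrt{nb})\to0$, so Lindeberg's condition holds and
\[
\sqrt{nb}\,(S_n-\lambda(x))\xrightarrow{d}N\big(c^{5/2}\beta,v\big).
\]

The $\xi_{ni}$ are nonnegative and vanish when $T_i>M$. Hence the second term
in \eqref{eq:decomposition} is bounded in absolute value by
$\rho_n(M)S_n=O_P(n^{-1/2})=o_P((nb)^{-1/2})$.

For the third term, note that $\mathrm{d}k$ is a finite signed measure on
$[-1,1]$ with total mass zero, and that
$k_b(x-u)=b^{-1}\int\one_{\{u\le x-by\}}\dd k(y)$. By Fubini's theorem, the
third term equals
\[
\frac1b\int_{[-1,1]}(\tilde\Lambda_n-\Lambda_n)(x-by)\dd k(y).
\]
By Lemma~\ref{le:gap}, its absolute value times $\one_{E_n}$ has expectation
$O(b^{-1}n^{-2/3})$. After multiplication by $\sqrt{nb}$ this is
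$O((nb^3)^{-1/6})\to0$, which proves \eqref{eq:clt}.

If $c>0$, then $nb^3\to\infty$ holds automatically and
$n^{2/5}/\sqrt{nb}\to c^{-1/2}$, which gives the second statement. Finally,
$c^4\beta^2+v/c$ is smallest when $4c^5\beta^2=v$.
\end{proof}

The case $c=0$ includes the undersmoothing bandwidths of order $n^{-1/4}$ with
which \citet{LM17} construct pointwise confidence intervals.

\section{Smoothed Grenander-type estimator of a monotone density}
\label{sec:dens}

Let $\Delta_{(i)}$ be the indicator belonging to $T_{(i)}$. The Kaplan-Meier
estimators of $F$ and $G$ are given by
\[
1-F_n(t)=\prod_{T_{(i)}\le t}\left(\frac{n-i}{n-i+1}\right)^{\Delta_{(i)}},
\qquad
1-G_n(t)=\prod_{T_{(i)}\le t}\left(\frac{n-i}{n-i+1}\right)^{1-\Delta_{(i)}}.
\]
Define $\tilde f_n^{SG}$ in the same way as $\tilde\lambda_n^{SG}$, starting
from $F_n$ instead of $\Lambda_n$. For its limit distribution (their
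Theorem~4.4), \citet{LM17} establish a second Kiefer-Wolfowitz type result
from a strong approximation of $F_n$. Here it suffices to change the weights
in \eqref{eq:repr}.

\begin{theo}
\label{theo:density}
Let $x\in(0,\tau_H)$. Suppose that $f$ is nondecreasing on $[0,\tau_H]$ and
twice continuously differentiable near $x$, with $f'(x)>0$, and let $k$
satisfy \eqref{eq:kernel}. Then the conclusions of Theorem~\ref{theo:hazard}
hold with $\tilde f_n^{SG}$, $f$ and $1-G$ in place of
$\tilde\lambda_n^{SG}$, $\lambda$ and $1-H$.
\end{theo}

\begin{proof}
Section~\ref{sec:hazard} uses only the following facts about $\Phi$ and
$\Phi_n$: both are nonnegative and nonincreasing, $\Phi$ is continuous and
positive on $[0,\tau_H)$, and \eqref{eq:repr} and \eqref{eq:rho} hold. We
verify these for $\Psi=1-G$ and $\Psi_n(u)=1-G_n(u-)$, with $F$ and $F_n$ in
place of $\Lambda$ and $\Lambda_n$. Only \eqref{eq:repr} and \eqref{eq:rho}
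need an argument.

The product $(1-F_n(u-))(1-G_n(u-))$ telescopes to $\Phi_n(u)$. So the jump of
$F_n$ at an uncensored $T_i$, which is $(1-F_n(T_i-))/(n\Phi_n(T_i))$, equals
$1/(n\Psi_n(T_i))$; see also \citet{SD01}. Hence, for $t\le\tau_H$,
\[
F(t)=\int_{[0,t]}\frac{\mathrm{d}H^{uc}}{\Psi},
\qquad
F_n(t)=\int_{[0,t]}\frac{\mathrm{d}H_n^{uc}}{\Psi_n}.
\]
Next we apply Theorem~5 of \citet{BC74}, with the roles of $X$ and $C$
exchanged. It states that, for continuous $F$ and $G$ and $M<\tau_H$, the
process $\sqrt n(G_n-G)$ converges weakly on $[0,M]$ to a Gaussian process. In
particular $\sup_{[0,M]}|\Psi_n-\Psi|=O_P(n^{-1/2})$. As $\Psi(M)>0$, this
gives \eqref{eq:rho} for $\Psi$ and $\Psi_n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Lemma~\ref{le:gap} bounds a supremum of expectations, whereas a
Kiefer-Wolfowitz type theorem bounds the supremum of
$\Lambda_n-\tilde\Lambda_n$ itself. The latter remains useful for statements
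that are uniform in $x$. For the limit distribution at a point the former is
enough, and this is why second moments can take the place of exponential
inequalities.

No control of $\Lambda_n-\Lambda$ near $\tau_H$ is needed, although the
minorant is taken over the whole range of the data. Beyond $M$ we only use
that $\Lambda_n$ does not decrease. Since the line in Step~3 lies under
$\Lambda_n$ on all of $[0,\tau_H]$, the proof also applies when the minorant
is taken over any subinterval that contains a fixed neighborhood of $x$ with
probability tending to one.

Finally, the Breslow estimator in the Cox model is also of the form
\eqref{eq:repr}, with a nonincreasing $\Phi_n$ that depends on the estimated
regression coefficients. Step~2 allows $\Phi_n$ to depend on the data in an
arbitrary way. Theorem~\ref{theo:hazard} therefore carries over to a monotone
baseline hazard, the setting of \citet{LM18a}, whenever the properties listed
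in the proof of Theorem~\ref{theo:density} hold, with $\Phi(x)$ in place of
$1-H(x)$.

\begin{thebibliography}{99}

\bibitem[Breslow and Crowley(1974)]{BC74}
Breslow, N., Crowley, J., 1974. A large sample study of the life table and
product limit estimates under random censorship. Ann. Statist. 2, 437--453.

\bibitem[Durot(2007)]{Durot07}
Durot, C., 2007. On the $\mathbb{L}_p$-error of monotonicity constrained
estimators. Ann. Statist. 35, 1080--1104.

\bibitem[Durot and Lopuha\"a(2014)]{DL14}
Durot, C., Lopuha\"a, H.P., 2014. A Kiefer-Wolfowitz type of result in a
general setting, with an application to smooth monotone estimation. Electron.
J. Stat. 8, 2479--2513.

\bibitem[Groeneboom and Jongbloed(2013)]{GJ13}
Groeneboom, P., Jongbloed, G., 2013. Smooth and non-smooth estimates of a
monotone hazard. In: From Probability to Statistics and Back. IMS
Collections~9, 174--196.

\bibitem[Groeneboom and Jongbloed(2014)]{GJ14}
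Groeneboom, P., Jongbloed, G., 2014. Nonparametric Estimation under Shape
Constraints. Cambridge University Press.

\bibitem[Huang and Wellner(1995)]{HW95}
Huang, J., Wellner, J.A., 1995. Estimation of a monotone density or monotone
hazard under random censoring. Scand. J. Statist. 22, 3--33.

\bibitem[Kiefer and Wolfowitz(1976)]{KW76}
Kiefer, J., Wolfowitz, J., 1976. Asymptotically minimax estimation of concave
and convex distribution functions. Z. Wahrsch. Verw. Gebiete 34, 73--85.

\bibitem[Kim and Pollard(1990)]{KP90}
Kim, J., Pollard, D., 1990. Cube root asymptotics. Ann. Statist. 18, 191--219.

\bibitem[Kulikov and Lopuha\"a(2008)]{KL08}
Kulikov, V.N., Lopuha\"a, H.P., 2008. Distribution of global measures of
deviation between the empirical distribution function and its concave
majorant. J. Theoret. Probab. 21, 356--377.

\bibitem[Lopuha\"a and Musta(2017)]{LM17}
Lopuha\"a, H.P., Musta, E., 2017. Smooth estimation of a monotone hazard and a
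monotone density under random censoring. Stat. Neerl. 71, 58--82.
arXiv:1512.07445.

\bibitem[Lopuha\"a and Musta(2018a)]{LM18a}
Lopuha\"a, H.P., Musta, E., 2018a. Smoothed isotonic estimators of a monotone
baseline hazard in the Cox model. Scand. J. Stat. 45, 753--791.

\bibitem[Lopuha\"a and Musta(2018b)]{LM18b}
Lopuha\"a, H.P., Musta, E., 2018b. The distance between a naive cumulative
estimator and its least concave majorant. Statist. Probab. Lett. 139,
119--128.

\bibitem[Marshall(1970)]{Marshall70}
Marshall, A.W., 1970. Discussion of Barlow and van Zwet's paper. In:
Nonparametric Techniques in Statistical Inference. Cambridge University Press,
174--176.

\bibitem[Nane(2013)]{Nane}
Nane, G.F., 2013. Shape Constrained Nonparametric Estimation in the Cox Model.
Ph.D. thesis, Delft University of Technology.

\bibitem[Ramlau-Hansen(1983)]{RH83}
Ramlau-Hansen, H., 1983. Smoothing counting process intensities by means of
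kernel functions. Ann. Statist. 11, 453--466.

\bibitem[Satten and Datta(2001)]{SD01}
Satten, G.A., Datta, S., 2001. The Kaplan-Meier estimator as an
inverse-probability-of-censoring weighted average. Amer. Statist. 55,
207--210.

\bibitem[Shorack and Wellner(1986)]{SW86}
Shorack, G.R., Wellner, J.A., 1986. Empirical Processes with Applications to
Statistics. Wiley, New York.

\bibitem[Wang(1994)]{Wang94}
Wang, Y., 1994. The limit distribution of the concave majorant of an empirical
distribution function. Statist. Probab. Lett. 20, 81--84.

\end{thebibliography}

\end{document}
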